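# A short proof of the distribution-free risk-reward newsvendor order formula

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga extended Scarf's min-max order formula to a newsvendor who maximizes the worst case of expected profit minus $\lambda$ times the standard deviation of profit, over all nonnegative demand distributions with a given mean and variance. They derive their formula from two auxiliary moment problems, using duality and a long case analysis. We give a short, self-contained proof for every real $\lambda$, every positive mean demand, and every unit cost strictly between zero and the selling price. The triangle and Cauchy–Schwarz inequalities show that the proposed order guarantees the proposed value. A single two-point distribution shows that no order guarantees more. Risk-averse and risk-seeking preferences are handled together. The proof also yields a saddle point, and shows that the optimal order is unique except at the cut-off between ordering and not ordering.

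*Key words*: newsvendor, distribution-free, mean-standard deviation, min-max rule, saddle point, elementary proof

---

## 1. Introduction

A newsvendor buys $x\ge0$ units at unit cost $c$, observes a random demand $S\ge 0$, and sells as much as possible at a unit price normalized to one. When $S$ has distribution $\pi$, the profit has mean and standard deviation

$$f_\pi(x)=\mathbb E_\pi[\min\{x,S\}]-cx,\qquad g_\pi(x)=\operatorname{sd}_\pi(\min\{x,S\}).$$

In the distribution-free model, the newsvendor knows only that $\pi$ belongs to the set $\mathcal P$ of distributions on $\mathbb R_+$ with mean $\mu$ and second moment $\gamma\mu^2$. Throughout the paper,

$$0<c<1,\qquad \mu>0,\qquad \gamma\ge1,$$

and $\sigma=\mu\sqrt{\gamma-1}$ is the standard deviation of demand. We write $y^+=\max\{y,0\}$.

### 1.1. Scarf's order formula

Scarf solved the risk-neutral problem $\max_{x\ge0}\inf_{\pi\in\mathcal P}f_\pi(x)$.

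**THEOREM 1.** (Scarf (1958)) An optimal order for the risk-neutral problem is

$$x^s=\begin{cases}\mu+\dfrac{(1-2c)\sigma}{2\sqrt{c(1-c)}}, & \text{if }\gamma c\le1,\\[2mm] 0,&\text{otherwise,}\end{cases}$$

and the optimal value is $\big((1-c)\mu-\sigma\sqrt{c(1-c)}\big)^+$.

Gallego and Moon (1993) later gave a much shorter proof, based on the estimate $(\mathbb E|S-x|)^2\le\mathbb E(S-x)^2$. We do not use Theorem 1; it is the case $\lambda=0$ of the result proved below.

### 1.2. The risk-reward order formula

Fix $\lambda\in\mathbb R$. Positive values describe risk aversion and negative values describe risk seeking. Du, Han and Zuluaga (2012) studied the problem

$$h^*=\max_{x\ge0}h(x),\qquad h(x)=\inf_{\pi\in\mathcal P}\varphi_\pi(x),\qquad \varphi_\pi(x)=f_\pi(x)-\lambda g_\pi(x). \tag{1}$$

Their solution is hardly more complicated than Scarf's, but its proof takes four auxiliary theorems and six lemmas. This suggests a question:

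*Does the risk-reward formula have a proof as direct as Gallego and Moon's proof of the risk-neutral one?*

We show that it does. To state the result, put

$$R=\sqrt{\lambda^2+4c(1-c)},\qquad x^0=\mu+\frac{(1-2c)\sigma}{R},\qquad h^0=(1-c)\mu-\frac{(\lambda+R)\sigma}{2}.$$

**THEOREM 2.** (Du, Han and Zuluaga (2012)) Let $0<c<1$, $\mu>0$, $\gamma\ge1$ and $\lambda\in\mathbb R$. The optimal value of Problem (1) is $h^*=(h^0)^+$.

(I) Suppose that

$$\gamma c\le1-\lambda\sqrt{\gamma-1}. \tag{2}$$

Then $x^*=x^0$ is an optimal order, and the infimum defining $h(x^*)$ is attained. Under every distribution attaining it, the profit has mean and standard deviation

$$f^*=(1-c)\mu-\frac{2c(1-c)\sigma}{R},\qquad g^*=\frac\sigma2\Big(1+\frac\lambda R\Big).$$

(II) If (2) fails, then $x^*=0$ is optimal, and $h^*=f^*=g^*=0$.

The optimal order is unique unless (2) holds with equality, in which case both $x^0$ and $0$ are optimal.

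The formulas are those of the original theorem. We have made explicit the assumption $c>0$, the meaning of $f^*$ and $g^*$, and the extent to which the order is unique.

Our main observation concerns the slack in the Gallego–Moon estimate, which is the variance of $|S-x|$. By the triangle inequality, this discarded term controls the standard deviation of the profit, both from above and from below. Keeping it is enough to handle every $\lambda$.

### 1.3. Related work

Two groups of papers bear on this one. The first concerns proofs of Scarf's bound. From Gallego and Moon (1993) we take the idea of expressing the profit through $|S-x|$ and passing to its second moment. Two-point extremal distributions go back to Scarf (1958). Marinelli (2023) uses the same one-parameter family of them as we do, cut off where the lower atom reaches zero, in an elementary proof of the risk-neutral bound.

The second group adds risk preferences to Scarf's model. The closest work is Du, Han and Zuluaga (2012), published in revised form as Han, Du and Zuluaga (2014). Our comparisons refer to the 2012 text, as we have not consulted the body of the journal version. Those authors fix the expected shortage and find the extreme variances of the profit by constructing primal and dual solutions. They then optimize over the shortage and over the order, separating cases by the sign of $\lambda$ and the size of $\gamma$. Our inequality (4) can be recovered from their variance bounds. What we add is its direct derivation, together with a saddle-point argument that removes both optimizations. We do not rederive their intermediate results, such as the value of $h(x)$ at non-optimal orders, because Theorem 2 does not need them.[^1]

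More recently, Li, Mao and Valimoradi (2025) obtained order formulas for coherent distortion risk measures, a class that does not contain the mean-standard deviation criterion. We know of no earlier proof of Theorem 2 along the present lines.

[^1]: We also bypass their Lemma 5, which asserts that (2) implies $x^0\ge\gamma\mu/2$. This can fail when $\lambda<0$, for example at $c=1/2$, $\gamma=5$, $\lambda=-1$. For negative $\lambda$ only $x^0\ge0$ is needed, and we prove this in Appendix C.

Section 2 sets out the three steps of the proof, and Section 3 illustrates them. The complete arguments are in the three short appendices.

## 2. Proof of Theorem 2: outline

If $\gamma=1$, then $S=\mu$ almost surely and (2) is strict. The objective $\min\{x,\mu\}-cx$ has the unique maximizer $\mu$, and all claims follow. From now on let $\sigma>0$. We allow any real $x$ in the definitions of $f_\pi$, $g_\pi$ and $\varphi_\pi$.

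*Step 1.* We bound the objective from below at the single point $x^0$.

**THEOREM 3.** Let $\sigma>0$. Every $\pi\in\mathcal P$ satisfies $\varphi_\pi(x^0)\ge h^0$. If equality holds, then $g_\pi(x^0)=\frac\sigma2(1+\lambda/R)$.

*Step 2.* We compute the objective under two-point demand. For $0<t\le\mu/\sigma$, let $\pi_t$ be the distribution of

$$S=\begin{cases}a=\mu-\sigma t,&\text{with probability }1/(1+t^2),\\ b=\mu+\sigma/t,&\text{with probability }t^2/(1+t^2).\end{cases}$$

For $t>0$, define

$$k(t)=\frac{(1-c)t^2-\lambda t-c}{1+t^2}.$$

**THEOREM 4.** Let $\sigma>0$ and $0<t\le\mu/\sigma$. Then $\pi_t\in\mathcal P$. The function $\varphi_{\pi_t}$ is continuous, equals $(1-c)a$ at $x=a$, and is linear on $(-\infty,a]$, $[a,b]$ and $[b,\infty)$, with respective slopes $1-c$, $k(t)$ and $-c$.

*Step 3.* We choose $t$ to make the middle slope zero. The maximum of $\varphi_{\pi_t}$ is then exactly $h^0$, which matches Step 1. This choice is admissible precisely when (2) holds. Otherwise we take $t=\mu/\sigma$, and every positive order has a negative objective value.

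## 3. A numerical example and insights

### 3.1. An example

Take $\mu=100$, $\sigma=10$ and $c=0.2$. Condition (2) holds in each row below, and $\pi^*$ is the distribution chosen in Step 3.

| $\lambda$ | $x^*$ | atoms $(a,b)$ of $\pi^*$ | $\pi^*(S=b)$ | $f^*$ | $g^*$ | $h^*$ |
|---|---|---|---|---|---|---|
| $-0.6$ | $106$ | $(97.5,\ 140)$ | $1/17$ | $76.8$ | $2$ | $78$ |
| $0$ | $107.5$ | $(95,\ 120)$ | $1/5$ | $76$ | $5$ | $76$ |
| $0.6$ | $106$ | $(90,\ 110)$ | $1/2$ | $76.8$ | $8$ | $72$ |

### 3.2. What the proof explains

1. **The worst case satisfies a risk-adjusted fractile condition.** When $\sigma>0$ and (2) holds, the probability $p$ of high demand under $\pi^*$ solves $p-\lambda\sqrt{p(1-p)}=c$. The optimal value is the unit margin $1-c$ times the low demand $a$.

2. **The problem has a saddle point.** The order $x^*$ is a best response to $\pi^*$, and $\pi^*$ is a worst case for $x^*$. The maximum and the infimum in (1) can therefore be interchanged.

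3. **The quantity $x^0$ does not depend on the sign of $\lambda$.** At an arbitrary $x$, the computation in Appendix A gives
$$2\varphi_\pi(x)\ge\mu+(1-2c)x-\lambda\sigma-\sqrt{(1+\lambda^2)\big(\sigma^2+(x-\mu)^2\big)}.$$
The point $x^0$ maximizes the right-hand side, in which the sign of $\lambda$ affects only a constant.

## Appendices

### Appendix A: Proof of Theorem 3

Fix $\pi\in\mathcal P$ and $x=x^0$. Put $D=|S-x|$, $m=\mathbb E D$ and $u=2g_\pi(x)-\sigma$. Since $2\min\{x,S\}=x+S-D$, we have

$$2\varphi_\pi(x)=\mu+(1-2c)x-\lambda\sigma-(m+\lambda u). \tag{3}$$

The same identity gives $u=\operatorname{sd}(S-D)-\operatorname{sd}(S)$. By the triangle inequality for standard deviations, $|u|\le\operatorname{sd}(D)$. Therefore

$$m^2+u^2\le(\mathbb ED)^2+\operatorname{Var}(D)=\mathbb E D^2=\sigma^2+(x-\mu)^2. \tag{4}$$

Because $R^2+(1-2c)^2=1+\lambda^2$, the right-hand side equals $(1+\lambda^2)\sigma^2/R^2$. The Cauchy–Schwarz inequality in $\mathbb R^2$ now gives

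$$m+\lambda u\le(1+\lambda^2)\,\sigma/R,$$

with equality only if $(m,u)=(\sigma/R)(1,\lambda)$. Substituting into (3),

$$2\varphi_\pi(x^0)\ge2(1-c)\mu-\lambda\sigma+\frac{(1-2c)^2-(1+\lambda^2)}{R}\,\sigma=2(1-c)\mu-(\lambda+R)\sigma=2h^0.$$

Equality forces $u=\lambda\sigma/R$, that is, $g_\pi(x^0)=\frac\sigma2(1+\lambda/R)$. $\square$

### Appendix B: Proof of Theorem 4

The distribution $\pi_t$ has mean $\mu$ and variance $(\sigma^2t^2+\sigma^2)/(1+t^2)=\sigma^2$. Its lower atom $a$ is nonnegative, so $\pi_t\in\mathcal P$.

For $x\le a$, the profit is the constant $(1-c)x$. For $x\ge b$, it is $S-cx$, so the objective has slope $-c$. For $a\le x\le b$, the profit is $a+(x-a)\mathbf 1_{\{S=b\}}-cx$. The indicator has mean $t^2/(1+t^2)$ and standard deviation $t/(1+t^2)$, so

$$\varphi_{\pi_t}(x)=a+(x-a)\frac{t^2-\lambda t}{1+t^2}-cx=(1-c)a+k(t)(x-a).$$

The three descriptions agree at $a$ and $b$, which gives continuity. $\square$

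### Appendix C: Proof of Theorem 2

The numerator of $k$ is a convex quadratic that is negative at zero. Hence $k$ changes sign once on $(0,\infty)$, from negative to positive, at

$$t_0=\frac{\lambda+R}{2(1-c)}.$$

Put $t_1=\mu/\sigma=1/\sqrt{\gamma-1}$. Substitution gives

$$h^0=(1-c)(\mu-\sigma t_0),\qquad \gamma\,k(t_1)=1-\lambda\sqrt{\gamma-1}-\gamma c.$$

Thus (2), $t_0\le t_1$ and $h^0\ge0$ are equivalent, and so are the corresponding equalities.

CASE 1. *Condition (2) holds.* Take $\pi^*=\pi_{t_0}$. By Theorem 4, $\varphi_{\pi^*}$ has slopes $1-c$, $0$, $-c$, and its maximum is $(1-c)(\mu-\sigma t_0)=h^0$. Together with Theorem 3, this gives

$$\varphi_{\pi^*}(x)\le h^0\le\varphi_\pi(x^0)\qquad\text{for all }x\in\mathbb R,\ \pi\in\mathcal P.$$

For $x<0$ we have $\varphi_\pi(x)=(1-c)x<0\le h^0$, so $x^0\ge0$. It follows that $x^0$ is optimal, that $h^*=h^0$, and that $\pi^*$ attains $h(x^0)$. For every distribution attaining it, Theorem 3 gives the stated $g^*$, and then

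$$f^*=h^0+\lambda g^*=(1-c)\mu-\frac{(R^2-\lambda^2)\sigma}{2R}=(1-c)\mu-\frac{2c(1-c)\sigma}{R}.$$

CASE 2. *Condition (2) fails.* Take $\pi^*=\pi_{t_1}$, for which $a=0$ and $k(t_1)<0$. By Theorem 4, $h(x)\le\varphi_{\pi^*}(x)<0$ for every $x>0$. The order $0$ yields zero profit under every distribution. It is therefore the unique optimal order, and $h^*=f^*=g^*=0=(h^0)^+$.

This proves all the formulas. It remains to settle uniqueness in Case 1.

If (2) is an equality, then $h^*=0=h(0)$, so $0$ is also optimal. If (2) is strict, let $x$ be any optimal order. For $t$ near $t_0$, we have $0<t<t_1$ and $-c<k(t)<1-c$. So $\varphi_{\pi_t}$ is concave and lies below the line extending its middle piece:

$$h^0=h(x)\le(1-c)(\mu-\sigma t)+k(t)(x-\mu+\sigma t).$$

Equality holds at $t=t_0$, so the derivative of the right-hand side vanishes there:

$$k'(t_0)(x-\mu+\sigma t_0)=(1-c)\sigma.$$

Since $(1-c)\sigma\ne0$, at most one $x$ satisfies this equation. Hence $x^0$ is the only optimal order. $\square$
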